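# A direct proof of the 2-approximation for minimum bottleneck generalized matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the *minimum bottleneck generalized matching problem*, the points of a finite metric space are divided into treatment classes. The task is to partition the points, minimizing the largest diameter, so that every part meets a lower bound on its size and on its number of points from each class. Mestre and Stier-Moses gave a polynomial time 2-approximation using maximum flow. Using matroid intersection, they extended it to parts that must span a matroid.

We prove both results with one counting argument that uses neither tool. Starting from a greedy partition, an infeasible part repeatedly takes a nearby point that it needs, choosing one that has been moved least often. The pigeonhole principle shows that, when the radius is at least the optimum, all parts become feasible within $n^2$ moves, where $n$ is the number of points.

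## 1 Introduction

To estimate the effect of a treatment, one compares subjects that resemble each other but were treated differently. This calls for splitting the population into homogeneous groups, each large enough and each representing every treatment. Sävje *et al.* [12] formulated this task as a bottleneck clustering problem and gave a 4-approximation. Higgins *et al.* [5] had shown that a ratio of $2-\epsilon$ is NP-hard to achieve, even when only the group sizes are constrained.

Mestre and Stier-Moses [8] closed the gap. Their 2-approximation guesses the optimum and picks well-separated centers. It then encodes the constraints in a four-layer network, extracts partial clusters from an integral maximum flow, and distributes the leftover points. For matroid constraints they use a second construction, with a copy of the ground set for each center, and solve it by matroid intersection.

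We keep the guess and the centers, and replace everything else by one rule applied to the partition itself: *an infeasible part takes the least-moved nearby point that it needs.* There is no auxiliary graph and no partial solution to complete. The proof of the main theorem is self-contained; in particular, it uses no result on flows, matchings or matroids. The same argument handles spanning constraints for a matroid given by an independence oracle.

Our aim is simplicity rather than speed. For treatment constraints the running time is $O(n^3\log n)$, against $O(n^{2.5}\log n)$ in [8]. For matroid constraints it is $O(n^3Q\log n)$, against $O(n^{3.5}Q\log n)$ in [8], where $Q$ is the time of an independence test.

### 1.1 Related work

Guessing a threshold and choosing centers greedily is the method of Hochbaum and Shmoys [6]. Aggarwal *et al.* [1] combined it with flows to enforce minimum cluster sizes. From [8] we take this framework and the observation that the centers lie in different parts of an optimal solution.

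If the number of moves of a point is read as its price, our rule is an ascending auction in the tradition of Bertsekas [2] and Demange *et al.* [3]. Naparstek and Leshem [9] describe this counting form of the auction for bipartite matching. Splitting the points at an unused counter value is a standard device from push-relabel algorithms, which Frank and Miklós [4] and Quanrud [11] developed for matroids.

The closest algorithm we know is the matroid intersection auction of Huang and Kobayashi [7]. It repeatedly buys a cheapest element that preserves independence, and its analysis maintains invariants on minimum-price bases and fundamental circuits. Thus the auction mechanism is not ours. Our contribution is to run it directly on the clusters and to analyze it by a single comparison with the optimal partition.

## 2 Problem definition and notation

We are given a metric space $(V,d)$ on $n$ points, a partition of $V$ into treatment classes $T_1,\dots,T_k$, and non-negative integers $b_0,b_1,\dots,b_k$. A set $S\subseteq V$ is *feasible* if $|S|\ge b_0$ and $|S\cap T_j|\ge b_j$ for $j=1,\dots,k$. We assume that $V$ is feasible, since otherwise there is no solution. The *cost* of a partition of $V$ is the largest diameter of a part, and opt is the least cost of a partition into feasible sets.

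The *deficit* $\delta(S)$ is the least number of points that must be added to $S$ to make it feasible. We say that $S$ *needs* $v$ if $\delta(S\cup\{v\})<\delta(S)$. Thus a set never needs its own points, and it needs some point exactly when it is infeasible. The analysis uses just one property of the constraints.

**Lemma 1.** *If $M$ needs $v$ but needs no point of $A$, then $A$ needs $v$.*

*Proof.* Let $w(S)=\sum_{j=1}^k\max(b_j,|S\cap T_j|)$. A smallest feasible superset of $S$ is obtained by filling each class up to its bound and then, if necessary, padding to size $b_0$. Hence $\delta(S)=\max(b_0,w(S))-|S|$, and so for $u\in T_j\setminus S$,

$$S\text{ needs }u\quad\Longleftrightarrow\quad |S\cap T_j|<b_j\ \text{ or }\ w(S)<b_0. \tag{1}$$

Let $T_j$ be the class of $v$, and note that $v\notin A$. If $|M\cap T_j|<b_j$, then $M$ needs every point of $T_j\setminus M$, so $A\cap T_j\subseteq M$ and $|A\cap T_j|<b_j$. Otherwise $w(M)<b_0$. Then $M$ needs every point outside it, so $A\subseteq M$ and $w(A)<b_0$. In both cases $A$ needs $v$ by (1). □

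## 3 Minimum bottleneck generalized matching

**Theorem 1 (Mestre and Stier-Moses [8]).** *A partition of $V$ into feasible sets with cost at most $2\,\mathrm{opt}$ can be found in polynomial time.*

We give a polynomial time routine with a parameter $g\ge0$ such that:

- it either fails or returns a partition into feasible sets with cost at most $2g$, and
- it does not fail when $g\ge\mathrm{opt}$.

Since opt is one of the distances $d(u,v)$, the theorem follows by trying each of them as $g$ and keeping the best partition.

### 3.1 Description of the routine

**Forming the parts.** While some point is unassigned, choose one as a new center $c_i$, and let its part $M_i$ consist of all unassigned points within distance $g$ of $c_i$.

**Repairing the parts.** The *count* of a point is the number of times it has been moved, initially zero. A *candidate* for $M_i$ is a point that $M_i$ needs, that lies within distance $g$ of $c_i$, and that has count less than $n$. While some part $M_i$ is infeasible, move a candidate of least count from its current part into $M_i$. If $M_i$ has no candidate, fail.

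### 3.2 Correctness of the routine

No point moves more than $n$ times, so the routine stops after at most $n^2$ moves. The sets $M_i$ always partition $V$, and each stays within distance $g$ of its center. Unless the routine fails, it therefore ends with feasible parts of diameter at most $2g$.

Now suppose that $g\ge\mathrm{opt}$ and that the routine fails at the part $M_h$. Fix an optimal partition and let $O_i$ be its part containing $c_i$. Every point of $O_i$ is within distance $g$ of $c_i$. The centers are more than $g$ apart, so the sets $O_i$ are distinct, and hence disjoint.

Consider the moment of failure. There are only $n$ points, so some $t\in\{0,1,\dots,n\}$ is not the count of any point. Let $H$ be the set of points with count above $t$; all other points have count below $t$. We claim that

$$|M_i\cap H|\le|O_i\cap H|\ \text{ for every } i,\ \text{ with strict inequality for } i=h. \tag{2}$$

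Summing over $i$ then gives the contradiction $|H|<|H|$.

To prove (2), fix $i$ and list the points of $M_i\cap H$ as $v_1,\dots,v_m$ in the order of their last moves. For $0\le a\le m$ let

$$A_a=(O_i\setminus H)\cup\{v_1,\dots,v_a\}.$$

Just before its last move, $v_a$ was a candidate of least count for $M_i$, and its count was at least $t$. At that time $M_i$ needed no point of $O_i\setminus H$, since such a point would have been a candidate with count below $t$. Nor did it need $v_1,\dots,v_{a-1}$, which it already contained. By Lemma 1, $A_{a-1}$ needs $v_a$. So the deficit drops at every step from $A_0$ to $A_m$. Since adding $O_i\cap H$ to $A_0$ gives the feasible set $O_i$, we obtain

$$|O_i\cap H|\ \ge\ \delta(A_0)\ \ge\ m+\delta(A_m).$$

This proves the inequality in (2). For strictness, take $i=h$. At the moment of failure $M_h$ needs some point, but it needs no point of $A_m$, because it contains $v_1,\dots,v_m$ and has no candidate. By Lemma 1, $A_m$ also needs some point, so $\delta(A_m)>0$. This proves (2) and Theorem 1. □

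### 3.3 Time complexity

We maintain the numbers $|M_i|$, $|M_i\cap T_j|$ and $w(M_i)$. By (1) and the formula for $\delta$, an infeasible part and a candidate of least count can be found in $O(n)$ time. One run therefore takes $O(n^3)$ time.

It is not necessary to try every distance. The routine succeeds on the largest one. Binary search on the sorted distances thus finds a successful value $g$ that either is the smallest distance or immediately follows a value that fails. Only values below opt can fail, so $g\le\mathrm{opt}$. The total time is $O(n^3\log n)$.

## 4 Generalization to matroid constraints

Suppose now that a matroid on $V$ is given, and call $S$ feasible if $\operatorname{rank}(S)=\operatorname{rank}(V)$. Define opt, deficits and needs as before, using this notion of feasibility. Recall that $\operatorname{span}(S)$ is the set of points whose addition to $S$ leaves the rank unchanged, and that $A\subseteq\operatorname{span}(M)$ implies $\operatorname{span}(A)\subseteq\operatorname{span}(M)$ [10]. The approximation ratio below is again due to [8].

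**Theorem 2.** *Given a metric space on $n$ points and a matroid on these points whose independence test takes time $Q\ge1$, a partition into spanning sets with cost at most $2\,\mathrm{opt}$ can be found in $O(n^3Q\log n)$ time.*

*Proof.* Here $\delta(S)=\operatorname{rank}(V)-\operatorname{rank}(S)$, so $S$ needs exactly the points outside $\operatorname{span}(S)$. The statement of Lemma 1 is now the property of spans just recalled. Hence Sections 3.1 and 3.2 apply word for word.

In each iteration, $n$ independence tests greedily produce a maximal independent subset of every part, which reveals the infeasible parts. At most $n$ further tests identify the points that a chosen part needs. A run thus takes $O(n^3Q)$ time, and the binary search uses $O(\log n)$ runs. □

## 5 Conclusion

A greedy partition can be turned into a 2-approximate generalized matching by moving one point at a time, guided only by how often each point has moved. The analysis depends on the constraints only through Lemma 1, so treatment bounds and matroid constraints share one algorithm and one proof. We do not know whether an equally simple rule attains the $O(n^{2.5}\log n)$ running time of [8] for treatment bounds.
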